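\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Norm-independent consistent transformations of belief functions, and sharp bounds for Jousselme's distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuzzolin proved that, in the belief space, the $L_1$ and $L_2$ projections of a belief function onto a maximal simplex of consistent belief functions both equal the focused consistent transformation, which is also the barycenter of the $L_\infty$ solutions when negative masses are allowed. We extend this theorem to all monotone norms and to unnormalized belief functions, and determine its exact scope. Take any family of at least two admissible focal elements. If negative masses are allowed, the $L_p$ projection is independent of $p\in(1,\infty)$ exactly when no intersection of two forbidden sets is admissible, and it then has a closed form. The $L_1$ and $L_2$ solution sets always agree exactly when the family is upward closed or, if masses must be non-negative, exactly when it is a principal filter. For Jousselme's distance between normalized belief functions on $n$ elements we compute the consistent projection with signed masses, and show that the focused transformation loses a factor $n^{1/4}/\sqrt3+O(1)$ in the worst case. A new transformation with non-negative masses loses only $O(n^{1/8})$, the best possible order for an affine transformation.
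\end{abstract}

\end{frontmatter}

\section{Introduction}

A belief function (b.f.) \cite{shafer} on a finite frame $\Theta$ is \emph{consistent} when some $x\in\Theta$ belongs to all its focal elements. Evidence pooled from several sources often lacks this property. Dubois and Prade \cite{dubois} restore it by adding a chosen $x$ to every focal element, an operation known as the \emph{focused consistent transformation} and denoted here by $F_x$.

\emph{Geometric transformations.} Cuzzolin \cite{cuz09,cuz11,cuz14} (see also \cite{book}) sought instead the consistent b.f. nearest to a given b.f. $b$, for the norms $L_1$, $L_2$ and $L_\infty$. His central result \cite[Corollary 2 and Theorem 9]{cuz14} concerns norms of belief values. On the simplex $\CS^x$ of the b.f.s whose focal elements contain $x$, the $L_1$ and $L_2$ solutions are both $F_xb$, and $F_xb$ is the barycenter of the $L_\infty$ solutions, some of which may have negative masses. Unnormalized b.f.s and the meaning of the globally optimal $x$ were left open. The same three norms were used for conditioning in \cite{cuz21}.

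\emph{Other targets and other distances.} It is natural to ask which sets of b.f.s share this insensitivity to the norm, and which distances it covers. The second question is most pressing for the widely used distance of Jousselme et al. \cite{jousselme,bouchard}, which is not treated in \cite{cuz14}. We know of no earlier formula or worst-case guarantee for consistent approximation in that distance.

\emph{Contribution and outline.} After the preliminaries of Section \ref{sec:theory} and a short treatment of the mass space (Section \ref{sec:mass}), we state our main result, Theorem \ref{the:main}, in Section \ref{sec:belief}. It considers every face of the belief space, normalized or not, and gives necessary and sufficient conditions for three forms of the coincidence found in \cite{cuz14}, with explicit solutions. In particular $F_x$ is optimal for every monotone norm. In the normalized case, the global $L_p$ solutions ($p<\infty$) are selected by a Banzhaf value.

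Section \ref{sec:jousselme} is devoted to Jousselme's distance between normalized b.f.s, with $n=|\Theta|$. We compute the projection onto the affine hull of $\CS^x$, and prove that the worst-case approximation ratio of $F_x$ is $n^{1/4}/\sqrt3+O(1)$. We then construct an affine map into $\CS^x$ with ratio $O(n^{1/8})$, and show that no affine map achieves a smaller order. As a by-product, a conjecture of Klein \cite{klein} on the disjunctive rule fails on large frames. Section \ref{sec:discussion} compares the results. The longer proofs are in the Appendix.

\section{Theory: approximation on the faces of the belief space}\label{sec:theory}

\subsection{Belief functions and faces}

Let $n=|\Theta|\ge2$. We write $\cD$ for the family of non-empty subsets of $\Theta$ in the \emph{normalized} case, and for $2^\Theta$ in the \emph{unnormalized} case. A \emph{pseudo b.f.} is a function $b(A)=\sum_{B\subseteq A}m_b(B)$ on $\cD$ whose real masses $m_b(B)$, $B\in\cD$, add up to one. It is a b.f., or \emph{proper}, if $m_b\ge0$. (In the unnormalized case $b$ is usually called the implicability function.) M\"obius inversion gives
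\begin{equation}\label{eq:mobius}
m_b(B)=\sum_{A\in\cD,\,A\subseteq B}(-1)^{|B\setminus A|}b(A).
\end{equation}
Since $b(\Theta)=1$, pseudo b.f.s are the vectors of $\mathbb R^{\cD^\circ}$, where $\cD^\circ=\cD\setminus\{\Theta\}$. We denote the coordinate vectors by $e_A$. The b.f.s form a full-dimensional simplex $\cB$, whose vertex $b_B$ gives mass one to $B$.

Throughout, $\cF\subseteq\cD$ is a family of \emph{at least two} admissible sets, and $\cG=\cD\setminus\cF$ is the family of forbidden sets. Let $\cA_\cF$ be the affine space of pseudo b.f.s whose masses vanish on $\cG$. It is the affine hull of the face $\cB_\cF=\cA_\cF\cap\cB$. Given a norm, the points of $\cA_\cF$ nearest to $b$ are its \emph{affine approximations}, and the nearest points of $\cB_\cF$ are its \emph{proper approximations}.

We use three increasingly strong conditions:
\begin{itemize}
\item $\cG$ is \emph{intersection-closed} if $B\cap C\notin\cF$ for all $B,C\in\cG$;
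\item $\cF$ is \emph{upward closed} if it contains all supersets of its members;
\item $\cF$ is \emph{principal} if $\cF=\{A\in\cD:A\supseteq C\}$ for some $C\subseteq\Theta$, possibly empty.
\end{itemize}
The face $\CS^x$ is the principal case with $C=\{x\}$. A \emph{global} consistent approximation is a nearest point of $\bigcup_x\CS^x$.

\subsection{Two lemmas on norms}

A norm is \emph{monotone} if $\|u\|\le\|v\|$ whenever $|u|\le|v|$ coordinatewise. It is \emph{symmetric} if it is also invariant under permutations of the coordinates. All $L_p$ norms are symmetric, and their weighted versions are monotone. The barycenter of a compact convex set refers to Lebesgue measure on its affine hull.

\begin{lemma}\label{lem:average}
Suppose that a finite group of linear isometries of a norm preserves an affine subspace $R$, and has exactly one fixed point $r$ in $R$. Then $r$ has minimal norm in $R$, and is the barycenter of all the points of $R$ of minimal norm.
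\end{lemma}
\emph{Proof.} The average of the orbit of any $u\in R$ is a fixed point in $R$, so it equals $r$ and $\|r\|\le\|u\|$. The minimizers form an invariant compact convex set, whose barycenter is therefore fixed. \hfill$\Box$

\begin{lemma}\label{lem:local}
Let $b\in\cB$, let $c_0$ be in the relative interior of $\cB_\cF$, and put $b_t=c_0+t(b-c_0)$. For any given norm and all small $t>0$, the proper approximations of $b_t$ are exactly the points $c_0+t(c-c_0)$ with $c$ an affine approximation of $b$.
\end{lemma}
\emph{Proof.} By homogeneity these points are the affine approximations of $b_t$. The affine approximations of $b$ form a bounded set, so for small $t$ all these points lie in $\cB_\cF$. \hfill$\Box$

\section{Calculation: approximation in the mass space}\label{sec:mass}

Here norms are applied to vectors of masses. The next result extends the formulas obtained for classical norms on consistent simplices \cite{cuz14} and on conditioning simplices \cite{cuz21}.

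\begin{theorem}\label{the:mass}
Let $b\in\cB$ and $\kappa=\sum_{B\in\cG}m_b(B)$. Each of the following b.f.s is an affine approximation of $b$, hence a proper one, and is the barycenter of the affine approximations.
\begin{enumerate}
\item[(a)] For a symmetric norm on $\mathbb R^{\cD}$: the b.f. with masses $m_b(B)+\kappa/|\cF|$, $B\in\cF$.
\item[(b)] For a monotone norm on $\mathbb R^{\cD^\circ}$, if $\Theta\in\cF$: the b.f. obtained by moving the mass of all forbidden sets to $\Theta$.
\end{enumerate}
\end{theorem}
\emph{Proof.} The differences $m_b-m_c$, $c\in\cA_\cF$, equal $m_b$ on $\cG$. In case (a) their other coordinates are only required to add up to $-\kappa$, and we apply Lemma \ref{lem:average} to the permutations of those coordinates. In case (b) the other coordinates are free, and we apply it to their sign changes. \hfill$\Box$

\subsection{Global approximation}

In case (a), and for $p<\infty$, the best consistent simplex is found by minimizing
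\[
\sum_{B\not\ni x}m_b(B)^p+2^{(n-1)(1-p)}\,b(\Theta\setminus\{x\})^p .
\]
The second term, dropped from the criterion for $p=2$ in \cite{cuz14}, can change the answer. On $\{x,y,z\}$, for $m_b(x)=0.42$ and $m_b(y)=m_b(y,z)=0.29$, the first term alone selects $x$, whereas the full criterion selects $y$.

\section{Calculation: approximation in the belief space}\label{sec:belief}

\subsection{General solution}

Assume that $\cG$ is intersection-closed. If $A\in\cD$ has a forbidden superset, then it has a least one, which we denote by $\bar A$. For $G\in\cG$ set
\[
S_G=\{A\in\cD^\circ:\bar A=G\},\qquad
\alpha_G(b)=\sum_{A\in\cD:\,\bar A=G}(-1)^{|A|}b(A).
\]
By (\ref{eq:mobius}), $(-1)^{|G|}m_c(G)=\sum_{H\in\cG,\,H\subseteq G}\alpha_H(c)$. These relations are triangular, so
\begin{equation}\label{eq:blocks}
c\in\cA_\cF\iff\alpha_G(c)=0\quad\text{for all }G\in\cG.
\end{equation}
The blocks $S_G$ are disjoint and non-empty. Indeed $G\in S_G$ for $G\ne\Theta$, while an empty $S_\Theta$ would make $\alpha_\Theta$ the constant $(-1)^n$, contradicting (\ref{eq:blocks}). We can thus define a pseudo b.f. $Pb$ by setting, for $A\in\cD^\circ$,
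\begin{equation}\label{eq:P}
Pb(A)=\begin{cases}
b(A)-(-1)^{|A|}\alpha_G(b)/|S_G|&\text{if }A\in S_G,\\
b(A)&\text{if $A$ is in no block.}
\end{cases}
\end{equation}

\begin{theorem}\label{the:main}
Let $\cF\subseteq\cD$ have at least two members, in the normalized or unnormalized case, and let norms be applied to belief values.
\begin{enumerate}
\item[(a)] Fix $1<p<q<\infty$. The affine $L_p$ and $L_q$ approximations agree for every $b\in\cB$ if and only if $\cG$ is intersection-closed. In that case, for every symmetric norm, $Pb$ is an affine approximation of $b$ and the barycenter of all of them.
\item[(b)] The sets of affine $L_1$ and $L_2$ approximations agree for every $b\in\cB$ if and only if $\cF$ is upward closed. In that case $Pb=b\cdot\mathbf 1_\cF$, and the last assertion of (a) holds for every monotone norm.
\item[(c)] The sets of proper $L_1$ and $L_2$ approximations agree for every $b\in\cB$ if and only if $\cF$ is principal, say $\cF=\{A\in\cD:A\supseteq C\}$. In that case $Pb$ is the b.f. obtained by moving the mass of each $B$ to $B\cup C$. It is a proper approximation for every monotone norm, and the only one for $L_p$, $1\le p<\infty$.
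\end{enumerate}
\end{theorem}
\emph{Proof of sufficiency.} (a) By (\ref{eq:blocks}), the differences $b-c$, $c\in\cA_\cF$, form the affine space
\[
R=\Big\{u\in\mathbb R^{\cD^\circ}:\sum_{A\in S_G}(-1)^{|A|}u(A)=\alpha_G(b)\ \text{ for all }G\in\cG\Big\}.
\]
Consider the group which permutes the numbers $(-1)^{|A|}u(A)$ within each block, and changes the signs of coordinates outside the blocks. It preserves $R$ and every symmetric norm. Its only fixed point in $R$ is $b-Pb$, so Lemma \ref{lem:average} applies. For $1<p<\infty$ the minimizer is unique by strict convexity.

(b) Now $\Theta\in\cF$ and $S_G=\{G\}$, so $R=\{u:u=b\text{ on }\cG\}$ and $Pb=b\cdot\mathbf 1_\cF$. The group consists of sign changes, which preserve every monotone norm. For $p<\infty$, a non-zero coordinate outside $\cG$ strictly increases the $L_p$ norm, which gives uniqueness.

(c) The b.f. obtained by moving each mass from $B$ to $B\cup C$ has value $b(A)$ if $A\supseteq C$, and zero otherwise. Hence the solution found in (b) is proper. \hfill$\Box$

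Necessity is proved in the Appendix. The proof for (a) follows the idea behind the Douglas--And\^o theorem \cite{douglas,ando}, which describes contractive projections in $L_p$, $p\neq2$, as weighted conditional expectations.

The result of \cite{cuz14} recalled in the Introduction is the normalized case $C=\{x\}$, for $p=1,2,\infty$. Part (a) covers many other faces, such as those obtained by forbidding any chain of sets. By Lemma \ref{lem:local}, intersection-closedness is also necessary for the \emph{proper} $L_p$ and $L_q$ approximations to agree for all $b$.

\subsection{Global approximation}

From here on b.f.s are normalized, except in the proof of Theorem \ref{the:main}. We abbreviate $A\cup\{x\}$ to $A\cup x$. For a set function $v$ with $v(\emptyset)=0$, consider
\begin{equation}\label{eq:value}
\sum_{A\not\ni x}a_{|A|}\big(v(A\cup x)-v(A)\big).
\end{equation}
This is the \emph{Banzhaf value} of $x$ when $a_k=2^{1-n}$, and its \emph{Shapley value} when $a_k=\omega_k$, where $\omega_k=k!\,(n-k-1)!/n!$.

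\begin{corollary}\label{cor:global}
For $1\le p<\infty$, the global $L_p$ consistent approximations of $b$ are the b.f.s $F_xb$ such that $x$ has maximal Banzhaf value for $v(A)=b(A)^p$. If the term of each event $A$ in the $p$-th power of the norm is weighted by $\omega_{|A|-1}+\omega_{|A|}$, the same holds with the Shapley value.
\end{corollary}
\emph{Proof.} In both cases the unique solution on $\CS^x$ is $F_xb$, and $b-F_xb$ equals $b$ on the events not containing $x$ and vanishes elsewhere. Expression (\ref{eq:value}) equals
\[
\sum_{A\ne\emptyset}a_{|A|-1}v(A)-\sum_{\emptyset\ne A\not\ni x}(a_{|A|-1}+a_{|A|})\,v(A).
\]
The first sum does not depend on $x$. The second is a fixed positive multiple of $\|b-F_xb\|^p$. \hfill$\Box$

For $p=1$ the two scores are $\sum_{B\ni x}m_b(B)2^{1-|B|}$ and the pignistic probability $\sum_{B\ni x}m_b(B)/|B|$. The weights are, up to a constant, those of the least-squares characterization of the Shapley value \cite{charnes}.

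\subsection{Non-contradictory belief functions}

Call a pseudo b.f. \emph{non-contradictory} if no two disjoint sets have non-zero mass. For a b.f., this says that no event and its complement both have positive belief. Theorem 2 of \cite{cuz14} identifies this property with consistency, but it is strictly weaker (compare \cite{pichon}): take the focal elements $\{x,y\}$, $\{y,z\}$, $\{x,z\}$. It therefore poses a different approximation problem, whose affine version has a global solution independent of the symmetric norm.

\begin{corollary}\label{cor:logic}
Let $b\in\cB$ and fix $x\in\Theta$. Let $\cF$ consist of the events $A$ with $b(A)>b(A^c)$, and those with $b(A)=b(A^c)$ and $x\in A$. For every symmetric norm, $b\cdot\mathbf 1_\cF$ is a nearest non-contradictory pseudo b.f. to $b$.
\end{corollary}
\emph{Proof.} The family $\cF$ is upward closed and contains exactly one member of each complementary pair. Hence it has no two disjoint members, and $b\cdot\mathbf 1_\cF\in\cA_\cF$ is non-contradictory. Its errors on the pair $A,A^c$ are $0$ and $\min\{b(A),b(A^c)\}$. Any non-contradictory $c$ has $c(A)=0$ or $c(A^c)=0$, so one of its errors on this pair is at least that minimum. Monotonicity and symmetry of the norm conclude. \hfill$\Box$

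\subsection{A running example}

We borrow from \cite{cuz14} the b.f. on $\{x,y,z\}$ with
\begin{equation}\label{eq:example}
m_b(x)=0.2,\quad m_b(y)=0.1,\quad m_b(x,y)=0.4,\quad m_b(y,z)=0.3.
\end{equation}
The Banzhaf values of $x,y,z$ are $0.4$, $0.45$, $0.15$, so the global $L_1$ solution is $F_yb$. The chain $\cF=\{\{y\},\{x,y\},\Theta\}$ satisfies condition (a) but not (b). Its only block with more than one member is $\{\{y\},\{y,z\}\}$, and $Pb$ gives the three sets of the chain the masses $0.25$, $0.45$, $0.3$. Corollary \ref{cor:logic} gives masses $0.7$, $0.2$, $0.4$, $-0.3$ to $\{x,y\}$, $\{x,z\}$, $\{y,z\}$, $\Theta$, so its solution need not be proper.

\section{Calculation: approximation in Jousselme's distance}\label{sec:jousselme}

Among Euclidean distances, Theorem \ref{the:main} already covers all those for which the focused transformation is optimal.

\begin{theorem}\label{the:euclid}
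For the norm given by a positive definite matrix $Q$ on $\mathbb R^{\cD^\circ}$, the b.f. $F_xb$ is the nearest point of $\CS^x$ to $b$, for all $b\in\cB$ and $x\in\Theta$, if and only if $Q$ is diagonal.
\end{theorem}
\emph{Proof.} A diagonal $Q$ gives a monotone norm. Conversely, if $b$ is interior to $\cB$, then $F_xb$ is in the relative interior of $\CS^x$. Optimality makes $b-F_xb$ orthogonal, with respect to $Q$, to every $e_A$ with $x\in A$. As $b$ varies these differences span all $e_B$ with $x\notin B$, so $Q(A,B)=0$. Any two distinct events are separated by some $x$. \hfill$\Box$

For a signed mass vector $v$ define
\[
\|v\|_J^2=\sum_{B,C}v(B)v(C)J(B,C),\qquad J(B,C)=\frac{|B\cap C|}{|B\cup C|}.
\]
We write $\|b-c\|_J$ for $\|m_b-m_c\|_J$. This is $\sqrt2$ times Jousselme's distance. Let $d_x(b)$ be the $\|\cdot\|_J$-distance from $b$ to $\CS^x$, and $\delta_x(b)\le d_x(b)$ the distance to its affine hull. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

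\subsection{Form of the affine solution}

The next lemma rests on the min-hash description of the Jaccard index \cite{broder}. Weighted energies of this kind appear in cooperative game theory \cite{stern}.

\begin{lemma}\label{lem:energy}
Let $u(A)=\sum_{B\subseteq A}v(B)$, and let $A_i$ consist of the first $i$ elements of a uniformly random ordering of $\Theta$. Then
\[
\|v\|_J^2=\E\sum_{i=1}^n\big(u(A_i)-u(A_{i-1})\big)^2
=\sum_{A\subsetneq\Theta}\sum_{y\notin A}\omega_{|A|}\big(u(A\cup y)-u(A)\big)^2 .
\]
\end{lemma}
\emph{Proof.} The $i$-th increment is the total mass of the sets whose last element is in position $i$. Two sets $B,C$ have the same last element with probability $J(B,C)$, which gives the first equality. The chain steps from $A$ to $A\cup y$ with probability $\omega_{|A|}$, which gives the second. \hfill$\Box$

Consider the following random walk $(X_j)$ on events. At each step, with probability $1/2$ each, it deletes a uniformly chosen element of the current set or adds a uniformly chosen element of its complement. It stops at the first time $\tau\ge0$ at which $x\notin X_\tau$ or $X_\tau=\Theta$.

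\begin{theorem}\label{the:walk}
The pseudo b.f. nearest to $b$ in Jousselme's distance, in the affine hull of $\CS^x$, is
\[
c(A)=b(A)-\E\big[\,b(X_\tau)\,\mathbf 1\{x\notin X_\tau\}\mid X_0=A\,\big].
\]
\end{theorem}
\emph{Proof.} We use the classical Dirichlet principle. The differences $u=b-c$ are the functions which equal $b$ on the events without $x$ and vanish at $\Theta$. Differentiate the last expression of Lemma \ref{lem:energy} with respect to a free value $u(A)$, $|A|=k$. Since $k\omega_{k-1}=(n-k)\omega_k$, the derivative vanishes exactly when $u(A)$ is the mean of $u$ after one step from $A$. As $\tau$ is almost surely finite, optional stopping gives $u(A)=\E[u(X_\tau)\mid X_0=A]$. \hfill$\Box$

\subsection{Running example}

For (\ref{eq:example}), Theorem \ref{the:walk} gives $\{x\},\{x,y\},\{x,z\},\Theta$ the masses $\frac1{560}(108,269,3,180)$. These are non-negative, so this is also the proper approximation. The masses of $F_xb$ are $\frac1{560}(112,280,0,168)$. On the same frame, however, the projection of $b_{\{y\}}$ gives $\{x\}$ the mass $-1/14$. This leads us to look for transformations which are always proper.

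\subsection{The loss of the focused transformation}

\begin{theorem}\label{the:focus}
For every $b\in\cB$ and $x\in\Theta$,
\[
\|b-F_xb\|_J\le\Big(\frac{n^{1/4}}{\sqrt3}+O(1)\Big)\delta_x(b).
\]
If $b$ is the uniform probability, then $\|b-F_xb\|_J\ge(n^{1/4}/\sqrt3-O(1))\,d_x(b)$ for every $x$.
\end{theorem}

Klein \cite[Section 4.4]{klein} conjectured from experiments that disjunctive combination with a fixed b.f. never increases Jousselme's distance. Now $F_x$ is disjunctive combination with $b_{\{x\}}$, and it fixes $\CS^x$ pointwise. If it has Lipschitz constant $\lambda$, then $\|b-F_xb\|_J\le(1+\lambda)d_x(b)$. Thus $\lambda\ge n^{1/4}/\sqrt3-O(1)$, and the conjecture fails for all sufficiently large $n$.

\subsection{An affine transformation of optimal order}

Define $T_x:\cB\to\CS^x$ by treating the mass of each set $B$ as follows:
\begin{itemize}
\item if $x\in B$ or $|B|>n^{1/4}$, it goes to $B\cup x$;
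\item otherwise it is spread according to the distribution of $B\cup x\cup R$, where $R$ is a uniformly random subset of $\Theta\setminus\{x\}$ of size $\lfloor\sqrt n\rfloor$.
\end{itemize}
Like $F_x$, this map is affine and only moves mass to supersets, so $T_xb\le b$.

\begin{theorem}\label{the:T}
Fix $x\in\Theta$.
\begin{enumerate}
\item[(a)] For every $b\in\cB$, $\|b-T_xb\|_J\le O(n^{1/8})\,\delta_x(b)$.
\item[(b)] Some $b\in\cB$ satisfies $d_x(b)\ge\Omega(n^{1/8})\,\delta_x(b)>0$.
\item[(c)] If an affine map $T:\cB\to\CS^x$ satisfies $\|b-Tb\|_J\le\rho\,d_x(b)$ for all $b\in\cB$, then $\rho=\Omega(n^{1/8})$.
\end{enumerate}
\end{theorem}

\subsection{Global approximation}

By (a), the best of the $n$ b.f.s $T_xb$ is within a factor $O(n^{1/8})$ of the distance from $b$ to the set of all consistent b.f.s. For the best of the $F_xb$ the worst-case factor is $n^{1/4}/\sqrt3+O(1)$, since the lower bound of Theorem \ref{the:focus} holds for all $x$ at once.

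\section{Discussion}\label{sec:discussion}

\subsection{Improper solutions}

For monotone norms of belief values, non-negativity of the masses costs nothing on $\CS^x$, because $F_xb$ attains the affine minimum. Theorem \ref{the:main} shows that this is special. On an upward closed family which is not principal, $Pb$ must be improper for some $b$, as otherwise the proper $L_1$ and $L_2$ approximations would always agree. For Jousselme's distance there is a cost even on $\CS^x$, and by Theorem \ref{the:T} its worst-case order is exactly $n^{1/8}$.

\subsection{Comparison of the transformations}

On $\CS^x$:
\begin{itemize}
\item equal redistribution is optimal for all symmetric norms of the full mass vector;
\item transfer to $\Theta$ is optimal for all monotone norms of the masses other than $m(\Theta)$;
\item $F_x$ is optimal for all monotone norms of belief values;
\item $T_x$ has the best worst-case order among affine maps for Jousselme's distance.
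\end{itemize}
The first two rules, like $F_x$, lose a factor $\Omega(n^{1/4})$ in Jousselme's distance. To see this, take the uniform probability $b$, for which $\|m_b\|_J=n^{-1/2}$ and $d_x(b)=O(n^{-1/4})$ (see the Appendix). These rules put mass $1-1/n$ on $\Theta$, or spread it uniformly over the sets containing $x$. Since $J(B,C)\ge|B\cap C|/n$, either output has norm at least $(1-1/n)/2$.

\section{Conclusions}

The agreement of the classical consistent approximations extends to all monotone norms of belief values. Its three forms in Theorem \ref{the:main} characterize intersection-closed forbidden families, upward closed families and principal filters. For Jousselme's distance the affine solution is given by a random walk, and $T_x$ improves the worst-case order of the three earlier transformations. We have not obtained closed forms for the proper Jousselme approximation or the proper non-contradictory approximation, nor the vertices of the polytope of proper $L_\infty$ solutions.

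\section*{Appendix}

\textbf{Proof of Theorem \ref{the:main}, necessity.} Fix $c_0\in\cA_\cF$ and put $V=\cA_\cF-c_0$. Let $S\subseteq\cD^\circ$ be the set of coordinates which are not identically zero on $V^\perp$. We regard elements of $V^\perp$ as functions on $S$, with coordinatewise operations. Every non-empty open subset of $V^\perp$ contains a function with no zero on $S$.

(a) Write $\Phi_a(s)=|s|^a\operatorname{sgn}s$. A point $c\in\cA_\cF$ is the affine $L_p$ approximation of $b$ if and only if $\Phi_{p-1}(b-c)\in V^\perp$. Hence the open set
\[
U=\{s\in V^\perp:\ c_0+\Phi_{1/(p-1)}(s)\in\operatorname{int}\cB+V\}
\]
is non-empty, and each $s\in U$ equals $\Phi_{p-1}(b-c)$ for some $b\in\cB$ and its affine $L_p$ approximation $c$. By hypothesis $c$ is also the $L_q$ approximation. Therefore
\[
\Phi_a(s)\in V^\perp\quad\text{for all }s\in U,\qquad a=\frac{q-1}{p-1}>1.
\]
Fix $s\in U$ with no zero on $S$. Differentiating once and twice, in directions $h,h'\in V^\perp$, gives
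\[
|s|^{a-1}h\in V^\perp,\qquad |s|^{a-1}hh'/s\in V^\perp.
\]
By the first relation and polynomial interpolation, $V^\perp$ is stable under multiplication by any function of $|s|$. The second relation then gives $hh'/s\in V^\perp$. Applying this twice and multiplying by $s^2$, we obtain
\begin{equation}\label{eq:triple}
hh'h''\in V^\perp\quad\text{for all }h,h',h''\in V^\perp.
\end{equation}
For $B\in\cD$ let $\chi_B(A)=(-1)^{|A|}\mathbf 1\{A\subseteq B\}$, $A\in\cD^\circ$. By (\ref{eq:mobius}),
\[
\langle\chi_B,c-c'\rangle=(-1)^{|B|}\big(m_c(B)-m_{c'}(B)\big).
\]
Since $|\cF|\ge2$, it follows that $\chi_B\in V^\perp$ exactly when $B\in\cG$. If $B,C\in\cG$ and $B\cap C\in\cD$, then $\chi_{B\cap C}=\chi_B\chi_B\chi_C\in V^\perp$ by (\ref{eq:triple}). So $B\cap C\in\cG$.

(b) The $L_2$ residual of $b$ is the orthogonal projection of $b-c_0$ onto $V^\perp$. These residuals cover an open subset of $V^\perp$, so one of them, $r$, has no zero on $S$. Suppose that $V$ contained a non-zero $v$ supported in $S$. Then $t\mapsto\|r+tv\|_1$ would be affine near $0$, and could not have its unique minimum there, contrary to the hypothesis. As $e_A\in V$ for all $A\notin S$, we conclude that $V$ is spanned by these $e_A$.

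Let $A\in\cD^\circ\setminus S$. By (\ref{eq:mobius}), adding $e_A$ to a pseudo b.f. changes the mass of every superset of $A$. All these supersets therefore belong to $\cF$. Such an $A$ exists because $V\ne\{0\}$, so $\Theta\in\cF$. For any other $B\in\cF$, the vector $b_B-b_\Theta\in V$ has coordinate $1$ at $B$. Thus $B\notin S$, and all supersets of $B$ are in $\cF$.

(c) By Lemma \ref{lem:local} the hypothesis of (b) holds, so $\cF$ is upward closed. Suppose that it is not principal. Choose $B\subseteq\Theta$ maximal such that $\{A\in\cF:A\supseteq B\}$ has at least two minimal members, say $M_1,\dots,M_k$. Such sets exist, since $\emptyset$ is one. Clearly $B\notin\cF$ and $e=|\Theta\setminus B|\ge2$.

Let $y\notin B$. The members of $\cF$ containing $B\cup y$ are the supersets of the sets $M_j\cup y$. By maximality of $B$ they have a least member $M_i\cup y$. Hence $M_i\setminus M_j=\{y\}$ for all $j\ne i$. It follows that every element outside $B$ lies in exactly one $M_j$, and then that $M_i=B\cup y$. So $B\cup y\in\cF$ for every $y\notin B$. Moreover $B\in\cD$, because otherwise $B=\emptyset$ and $\cF=\cD$ would be principal.

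Take $b=b_B$. Its coordinates are $0$ or $1$, so $c\mapsto\|b_B-c\|_1$ is affine on $\cB$ and attains its minimum over $\cB_\cF$ at a vertex. For $C\ne B$ we have $\|b_B-b_C\|_1\ge2^{e-1}$. Indeed, if $C\not\subseteq B$ then at least half of the $2^e$ supersets of $B$ fail to contain $C$, and if $C\subsetneq B$ then $C$ has at least $2^e$ further supersets. Equality holds for every $C=B\cup y$ with $y\notin B$. There are thus several proper $L_1$ approximations, while the proper $L_2$ approximation is unique. This is a contradiction. \hfill$\Box$

\medskip
\textbf{Estimates for Jousselme's distance.} Fix $b\in\cB$ and $x$. Put $E=\Theta\setminus\{x\}$ and $\delta=\delta_x(b)$, and let $\mu$ be the restriction of $m_b$ to the subsets of $E$. We let $F_x$ and $T_x$ act linearly on signed masses. For non-empty $B,C\subseteq E$ put $K(B,C)=1/(|B\cup C|+1)$. With $i=|B\cap C|$ and $j=|B\cup C|$, the identity
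$\frac ij-\frac{2i}{j+1}+\frac{i+1}{j+1}=\frac{1+i/j}{j+1}$
shows that every signed mass $v$ on the subsets of $E$ satisfies
\begin{equation}\label{eq:F}
\|v-F_xv\|_J^2=\sum_{B,C}v(B)v(C)\big(1+J(B,C)\big)K(B,C).
\end{equation}
Define
\[
\Lambda=\sum_{B,C}\mu(B)\mu(C)J(B,C)K(B,C),\qquad
W_r=\sum_{|B\cup C|\ge r}\mu(B)\mu(C)K(B,C).
\]

\begin{lemma}\label{lem:key}
We have $\Lambda\le\delta^2$ and, uniformly in real $r\ge1$,
\[
W_r\le\Big(\frac{\sqrt n}{r+1}+O(n^{1/4})\Big)\delta^2.
\]
\end{lemma}
\emph{Proof.} Let $u=b-c$, where $c$ is the affine approximation. Order $E$ uniformly at random, and let $E_k$ be the set of its first $k$ elements, $0\le k\le n-1$. Put $f_k=b(E_k)=u(E_k)$ and $g_k=u(E_k\cup x)$. Then $(f_k)$ is non-negative and non-decreasing, and $g_{n-1}=0$.

Insert $x$ into one of the $n$ possible positions, uniformly, and apply Lemma \ref{lem:energy}. The steps before $x$ contribute $\Lambda$, because $J(B,C)K(B,C)$ is the probability that $B$ and $C$ have the same last element and that it precedes $x$. The $j$-th element of $E$ follows $x$ with probability $j/n$. Therefore
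\begin{equation}\label{eq:Z}
\delta^2=\Lambda+\frac{\E Z}n,\qquad
Z=\sum_{j=0}^{n-1}(f_j-g_j)^2+\sum_{j=1}^{n-1}j\,(g_j-g_{j-1})^2 .
\end{equation}
In particular $\Lambda\le\delta^2$.

Fix an ordering and an index $k$. Put $a=\sqrt{k+1}$ and $h_j=\max\{f_k-g_j,0\}$ for $k\le j\le n-1$. Then $h_{n-1}=f_k$, $h_j\le|f_j-g_j|$ and $|h_j-h_{j-1}|\le|g_j-g_{j-1}|$, so
\[
\sum_{j\ge k}h_j^2+a^2\sum_{j>k}(h_j-h_{j-1})^2\le Z.
\]
Some $i\ge k$ thus has $h_i^2\le Z/(n-k)$. Summing the inequality
\[
h_j^2-h_{j-1}^2\le a(h_j-h_{j-1})^2+\frac{h_j^2+h_{j-1}^2}{2a}
\]
over $j>i$ gives $f_k^2-h_i^2\le Z/a$. Taking expectations and using (\ref{eq:Z}),
\begin{equation}\label{eq:phi}
\varphi_k:=\E f_k^2\le n\delta^2\Big(\frac1{\sqrt{k+1}}+\frac1{n-k}\Big).
\end{equation}

Next observe that
\[
\varphi_k=\sum_{B,C}\mu(B)\mu(C)\Pr(B\cup C\subseteq E_k),\qquad
K(B,C)=\frac1n\sum_{k=0}^{n-1}\Pr(B\cup C\subseteq E_k).
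\]
Let $t=\lfloor n^{3/4}\rfloor$ and $\ell=n-t$, so that $1\le\ell\le n-1$. For $k<\ell$ and $|D|\ge r$ we have $\Pr(D\subseteq E_k)\le(k/\ell)^r\Pr(D\subseteq E_\ell)$. Also $\sum_{k<\ell}(k/\ell)^r\le n/(r+1)$. With (\ref{eq:phi}) this yields
\[
W_r\le\frac{\varphi_\ell}{r+1}+\frac1n\sum_{k\ge\ell}\varphi_k
\le\delta^2\Big(\frac{n/\sqrt\ell+n/t}{r+1}+\frac t{\sqrt\ell}+1+\ln t\Big).
\]
Here $n/\sqrt\ell=\sqrt n+O(n^{1/4})$, and all the other terms are $O(n^{1/4})$. \hfill$\Box$

\medskip
We also need a consistent mass vector of small norm. Let $s=\lfloor\sqrt n\rfloor$, let $R,R'$ be independent uniform $s$-subsets of $E$, and let $\nu$ be the distribution of $R\cup x$. The hypergeometric variable $H=|R\cap R'|$ has $\E H=s^2/(n-1)\le1+O(1/n)$ and $\E H^2=O(1)$. Since $0\le H\le s$,
\begin{equation}\label{eq:nu}
\|\nu\|_J^2=\E\frac{1+H}{2s+1-H}\le\E\frac{(1+H)(1+H/s)}{2s}\le\frac1{\sqrt n}+O\Big(\frac1n\Big).
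\end{equation}
Finally, as $J\ge0$, non-negative mass vectors satisfy
\begin{equation}\label{eq:pos}
\|v-v'\|_J^2\le\|v\|_J^2+\|v'\|_J^2.
\end{equation}

\medskip
\textbf{Proof of Theorem \ref{the:focus}.} Pairs with $|B\cup C|=1$ have $J(B,C)=1$, so $W_1\le\Lambda+W_2$. By (\ref{eq:F}) and Lemma \ref{lem:key},
\[
\|b-F_xb\|_J^2=\Lambda+W_1\le2\Lambda+W_2\le\Big(\frac{\sqrt n}3+O(n^{1/4})\Big)\delta^2.
\]
Taking square roots gives the upper bound.

For the uniform probability, $K\ge1/3$ on all pairs of focal elements in $E$. Hence $\|b-F_xb\|_J^2\ge(1-1/n)^2/3$. On the other hand $\|m_b\|_J^2=1/n$, so (\ref{eq:nu}) and (\ref{eq:pos}) give $d_x(b)^2\le n^{-1/2}+O(1/n)$. The lower bound follows. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{the:T}.} (a) Put $r=n^{1/4}$. Split $\mu=\mu_1+\mu_2$, where $\mu_1$ is the part carried by the sets of size at most $r$. Then
\[
m_b-T_xm_b=(\mu_1-T_x\mu_1)+(\mu_2-F_x\mu_2).
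\]
By (\ref{eq:F}) and Lemma \ref{lem:key}, the second term has squared norm at most $\Lambda+W_r=O(n^{1/4})\delta^2$.

Let $|B|,|C|\le r$. The sets $B\cup x\cup R$ and $C\cup x\cup R'$ have a union of size at least $\max\{|B\cup C|,s\}$. Their intersection has expected size at most
\[
|B\cap C|+1+\frac{2rs+s^2}{n-1}=|B\cap C|+O(1).
\]
Their expected Jaccard index is thus at most $J(B,C)+O(n^{-1/2})$. If $\kappa_1$ is the total mass of $\mu_1$, then (\ref{eq:pos}) gives
\[
\|\mu_1-T_x\mu_1\|_J^2\le2\|\mu_1\|_J^2+O(n^{-1/2})\kappa_1^2 .
\]
On these pairs $K\ge1/(2r+1)$. By Lemma \ref{lem:key},
\[
\|\mu_1\|_J^2\le(2r+1)\Lambda=O(n^{1/4})\delta^2,\qquad
\kappa_1^2\le(2r+1)W_1=O(n^{3/4})\delta^2 .
\]
Both terms of the decomposition therefore have norm $O(n^{1/8})\delta$.

(b) Let $k=\lfloor n^{1/4}\rfloor$ and choose $D\subseteq E$ with $|D|=k^2$. Let $m_b=\mu$ be uniform on the $k$-subsets of $D$, and let $\mu'$ be uniform on the $k$-subsets of $E$. Since $b$ has mass on sets not containing $x$, we have $\delta>0$.

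We first bound $\delta$ from above. The signed mass $F_x\mu-F_x\mu'+\nu$ has total one and is carried by sets containing $x$. Hence
\[
\delta\le\|(\mu-\mu')-F_x(\mu-\mu')\|_J+\|\mu'-\nu\|_J .
\]
For $k$-sets $B,C$ we have
\[
0\le\big(1+J(B,C)\big)K(B,C)-\frac1{2k+1}\le\frac{2|B\cap C|}{k^2}.
\]
Apply (\ref{eq:F}) to $\mu-\mu'$. Its total mass is zero, so we may subtract $1/(2k+1)$ from the kernel, after which the mixed terms are non-positive. Two independent sets drawn both from $\mu$, or both from $\mu'$, have expected intersection size at most one. The first norm above thus has square at most $4/k^2$. By (\ref{eq:nu}) and (\ref{eq:pos}), the second has square at most $k/(n-1)+O(n^{-1/2})$. So $\delta^2=O(n^{-1/2})$.

Now take any proper $c\in\CS^x$ and put $v=\mu-m_c$. Generate the ordering of Lemma \ref{lem:energy} by independent uniform times in $[0,1]$. Given that $y$ has time $\xi$, the expected increment at $y$ is $\psi_y(\xi)=\sum_{B\ni y}v(B)\xi^{|B|-1}$. By Jensen's inequality,
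\begin{equation}\label{eq:jensen}
\|v\|_J^2\ge\sum_{y\in\Theta}\int_0^1\psi_y(\xi)^2\,d\xi .
\end{equation}
Put $a=2^{-1/k}$, so that $1/(2k)\le1-a\le1/k$, and let $\eta=\sum_Cm_c(C)a^{|C|}$.

Suppose that $\eta\ge1/8$. All focal elements of $c$ contain $x$, and none of those of $b$ does. So $-\psi_x\ge\eta$ on $[a,1]$, and (\ref{eq:jensen}) gives $\|v\|_J^2\ge1/(128k)$.

Suppose that $\eta<1/8$. Since $m_c\ge0$,
\[
\sum_{y\in D}\int_{a^2}^a\psi_y(\xi)\,d\xi\ge a^k-a^{2k}-\eta>\frac18 .
\]
The total length of these intervals is $k^2(a-a^2)\le k$. By the Cauchy--Schwarz inequality and (\ref{eq:jensen}), $\|v\|_J^2\ge1/(64k)$.

It follows that $d_x(b)^2\ge1/(128k)$, and so $d_x(b)^2/\delta^2=\Omega(n^{1/4})$.

(c) Take $b$ from (b), and $c_0$, $b_t$ as in Lemma \ref{lem:local} for the face $\CS^x$. The hypothesis forces $Tc_0=c_0$. For small $t>0$, affinity of $T$ and Lemma \ref{lem:local} give
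\[
t\,d_x(b)\le t\,\|b-Tb\|_J=\|b_t-Tb_t\|_J\le\rho\,d_x(b_t)=\rho\,t\,\delta_x(b).
\]
Hence $\rho\ge d_x(b)/\delta_x(b)=\Omega(n^{1/8})$. \hfill$\Box$

\end{document}
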